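# The Number of Users Needed for Private Vertical Federated Clustering without a Shared Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated $k$-means, $S$ parties hold different attributes of the same users. Li, Wang and Li proposed a constant-factor protocol whose stated additive error grows as $k^{1.5S}$ and which relies on hash keys hidden from the server. We ask what is possible when each party must be $\epsilon$-differentially private on its own, whatever the others do.

Let $\epsilon\le1$ and $N=\min\{S,\sqrt k\}$. The worst-case number of users needed for a large constant ratio and a small constant additive error per user is
$$\exp\Big(\tilde\Theta\big(\min\{N^{1/2},\,(N/\epsilon^2)^{1/3}\}\big)\Big).$$
Here $\tilde\Theta$ hides powers of $\log k$, the minimum is assumed to be at least $\ln^2k$, and the dimension and $1/\epsilon$ are polynomial in $k$. The lower bound allows any number of rounds and any $\delta\le1/S$. The upper bound uses one round, $\delta=0$, and a computationally unbounded server. For constant $\epsilon$ and $S\ge\sqrt k$, the answer is $\exp(k^{1/6+o(1)})$, whereas polynomially many users suffice in the central and local models.

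## 1 Introduction

A bank, a hospital and a retailer may know different things about the same people and be unable to pool their records. Vertical federated learning (VFL) lets them fit a joint model, and differential privacy (DP) limits what their messages disclose. Clustering is hard in this setting because no party can compute the distance from a user to a center.

Li, Wang and Li [1] approach the problem through set intersections. Each party publishes private local centers and sketches of its clusters. The server estimates how many users lie in each intersection of local clusters, and then clusters the resulting weighted grid. Their error bound falls below the number of users $n$ only when $n$ is at least about $k^{1.5S}$. They leave open how to handle many parties and many clusters together.

Their protocol also assumes that the parties share hash keys that the server never learns. With enough shared secret randomness and communication, parties can emulate a trusted curator in one round [5]. However, a single party can then void everyone's protection by disclosing the key. We determine how far the dependence on $k$ and $S$ can be improved without this assumption.

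**Our contributions.** Let $N=\min\{S,\sqrt k\}$, and let each party have budget $\epsilon\le1$.

- We prove that a constant ratio with small constant additive error per user needs $\exp(\Omega(\min\{N^{1/2},(N/\epsilon^2)^{1/3}\}))$ users, once this minimum exceeds a large multiple of $\log k$ (Theorem 1). The bound holds for binary attributes and unlimited interaction. To our knowledge, it is the first superpolynomial lower bound on the number of users for private vertical $k$-means.
- We give a one-round protocol that matches this exponent up to polylogarithmic factors (Theorem 2). It keeps the four phases of [1] and needs no secret. Its ratio is a large absolute constant, and its server is not computationally efficient.
- The protocol rests on a structural result: quasi-polynomially accurate estimates of intersections involving $\tilde O(\sqrt k)$ scalar attributes suffice for constant-factor clustering with small additive error (Theorem 7).

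**Roadmap.** Section 2 collects tools, and Section 3 states the model and results. Sections 4 and 5 give the lower bound and the protocol. Section 6 discusses related work, and Section 7 concludes. The remaining proofs are in Appendix A.

## 2 Background

### 2.1 Differential Privacy

Two tables are neighbors if one is obtained from the other by replacing a row. An interactive mechanism is $(\epsilon,\delta)$-DP if, for every interlocutor, every event $E$ about the conversation and all neighbors $X,X'$, we have $\Pr_X[E]\le e^\epsilon\Pr_{X'}[E]+\delta$.

Randomized response $\mathsf{RR}_{\epsilon,\delta}$ takes a bit. With probability $\delta$ it outputs the bit, labelled as exposed. Otherwise it outputs the bit flipped with probability $p=1/(1+e^\epsilon)$. For $\delta=0$, the unbiased estimate of the bit has variance
$$\sigma^2=\frac{p(1-p)}{(1-2p)^2}=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$
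This lies between $0.9/\epsilon^2$ and $1/\epsilon^2$ when $\epsilon\le1$.

**Fact 2.1 ([7, 8]).** Let $\mathcal M$ be an $(\epsilon,\delta)$-DP interactive mechanism with finite communication, and let $X_0,X_1$ be neighbors. There is an interactive simulator that, given only $\mathsf{RR}_{\epsilon,\delta}(y)$, behaves exactly as $\mathcal M(X_y)$ for each $y\in\{0,1\}$.

We also use the exponential mechanism [9]. Given $K$ candidates whose losses have sensitivity $\Delta$, it is $\epsilon$-DP. With probability $1-\omega$, its choice is within $O(\Delta\ln(K/\omega)/\epsilon)$ of the least loss.

### 2.2 $k$-means Clustering

Write $D(x,C)=\min_{c\in C}\|x-c\|^2$ and $\mathrm{cost}_X(C)=\sum_{x\in X}D(x,C)$. Let $\mathrm{OPT}$ be the least cost of $k$ centers. For a distribution $\mu$, put $\mathrm{cost}_\mu(C)=\mathbb E_\mu D(x,C)$. A protocol is *$(\beta,\lambda)$-approximate* if, on every input, it outputs at most $k$ centers that cost at most $\beta\,\mathrm{OPT}+\lambda$ with probability at least $2/3$.

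### 2.3 Chebyshev Polynomials

**Fact 2.2.** For $R\ge2$ and $0<\gamma\le1/2$, there is a polynomial $P$ of degree $t=O(\sqrt R\ln(1/\gamma))$ with $P(1)=1$ and $|P|\le\gamma/2$ on $[0,1-1/R]$. The absolute values of its coefficients sum to at most $15^t$.

One takes the degree-$t$ Chebyshev polynomial at $2x/(1-1/R)-1$ and divides by its value at $x=1$.

## 3 Overview of Problem and Results

### 3.1 Problem Formulation

There are $n$ users, $S\ge2$ parties and $k\ge2$ clusters. Party $\ell$ holds a table in $[-1,1]^{n\times m_\ell}$, where $m_\ell\ge1$. Rows are aligned across tables, and $m=\sum_\ell m_\ell$.

**Security model.** The parties and the server have independent coins. They exchange a bounded, but arbitrarily large, number of bits. A protocol is *individually $(\epsilon,\delta)$-private* if each party is an $(\epsilon,\delta)$-DP interactive mechanism for its own table.

Both baselines of [1] belong to this class. Their sketch protocol lies outside it, since it relies on secret keys. Splitting a constant total budget among the parties, as in [1], corresponds to $\epsilon=\Theta(1/S)$.

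### 3.2 Main Results

Put
$$N=\min\{S,\sqrt k\},\qquad \Phi_\beta=\min\left\{\Big(\frac N\beta\Big)^{1/2},\Big(\frac{N\sigma^2}{\beta^2}\Big)^{1/3}\right\},\qquad\Phi=\Phi_1 .$$

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose $S-1$ parties hold one attribute each and the last holds $\lceil\log_2k\rceil$. Let $\beta\ge1$, $\epsilon>0$ and $\delta\le1/S$. If $\Phi_\beta\ge C_0\ln k$ and $n\ge C_0k$, then every individually $(\epsilon,\delta)$-private, $(\beta,\lambda)$-approximate protocol has
$$\lambda\ge\tfrac1{200}\min\{n,e^{c_0\Phi_\beta}\}.$$

**Theorem 2.** There are absolute constants $\beta_0,C_1$ with the following property. Take any split of the attributes. Let $0<\epsilon\le1$, $0<\alpha\le1/2$ and $\Lambda=\ln(km/(\alpha\epsilon))$. If $\ln n\ge\Phi\Lambda^{C_1}$, there is a one-round, individually $(\epsilon,0)$-private, $(\beta_0,\alpha n)$-approximate protocol.

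To compare the two, take the split of Theorem 1, a fixed $\beta\ge\beta_0$, and $\lambda=n/400$. Let $\epsilon\le1$, $\delta\le1/S$ and $\Phi\ge\ln^2k$, with $S$ and $1/\epsilon$ polynomial in $k$. Let $n^*$ be the least number such that a protocol exists for all $n\ge n^*$. For large $k$,
$$\Omega(\Phi)\le\ln n^*\le\Phi\cdot\mathrm{polylog}\,k.$$

| Budget per party | Order of $\Phi$ for $S\le\sqrt k$ | Order of $\Phi$ for $S\ge\sqrt k$ |
|---|---|---|
| $\Theta(1)$ | $S^{1/3}$ | $k^{1/6}$ |
| $\Theta(1/S)$ | $S^{1/2}$ | $k^{1/4}$ |

Theorem 1 also covers large budgets. If $\beta$ is constant and $N\ge\ln^3k$, then $n^*\le k^{O(1)}$ forces $\epsilon\ge\ln N-O(\ln\ln k)$, because $\sigma^2\ge e^{-\epsilon}$.

### 3.3 The Overall Approach

For the lower bound, we construct two well-clustered populations that need different centers but look alike under randomized response. Most of the centers are bit strings of weight two. This is why about $\sqrt k$ parties are involved.

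For the upper bound, we show that intersections among $\tilde O(\sqrt k)$ parties always suffice. We then estimate each intersection at the price of one noisy AND.

## 4 A Lower Bound for Interactive Protocols

### 4.1 A Signed Measure

Take integers $a\ge8$, $t\ge1$ and $N_0\ge4at^2$. Let $\mathcal P=\{0,1,2\}\cup\{ai^2:1\le i\le2t\}$. Adapting Špalek's dual polynomial for OR [10], define
$$\psi(j)=\frac{2\prod_{i=1}^{2t}ai^2}{\prod_{j'\in\mathcal P\setminus\{j\}}(j'-j)}\quad(j\in\mathcal P),$$
and $\psi(j)=0$ elsewhere. For $y\in\{0,1\}^{N_0}$ of weight $|y|$, put $\Psi(y)=\psi(|y|)/\binom{N_0}{|y|}$. Let $Z=\|\Psi\|_1$.

**Lemma 3.** $\Psi$ is orthogonal to every function of at most $2t$ bits. Moreover $\psi(2)\ge1$, $Z\le8$, and $\sum_{j>2}(j+1)|\psi(j)|\le15/a$.

Let $\mathcal R\Psi$ be the signed measure obtained by passing each bit independently through $\mathsf{RR}_{\epsilon,\delta}$.

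**Lemma 4.** If $\delta\le1/N_0$, then
$$\frac{\|\mathcal R\Psi\|_1}{Z}\le(N_0+2)\left[2^{-t}+\Big(1+\frac{\sigma^2}{576a^2t^2}\Big)^{-N_0/4}\right].$$

### 4.2 Proof of Theorem 1

Set
$$N_0=\min\{S-1,\lfloor\sqrt k/4\rfloor\},\qquad a=\lceil2\cdot10^4\beta\rceil,\qquad t=\lfloor c_1\Phi_\beta\rfloor.$$
Choose the absolute constant $c_1$ small, and then $C_0$ large. This ensures $N_0\ge10$, $t\ge1$ and $4at^2\le N_0$. Since $\ln(1+x)\ge\min\{x,1\}/2$, it also makes the bound in Lemma 4 at most $2(N_0+2)2^{-t}$.

Put $n_0=\min\{n,\lfloor2^{t/2}\rfloor\}$. For large $C_0$ we have $n_0\ge4\cdot10^6k$. It suffices to rule out $\lambda\le n_0/200$.

**Two populations.** Let $k_0=1+N_0+\binom{N_0}2\le k/16$ and $\kappa=\lfloor(k-1)/k_0\rfloor$. For $b\in\{0,1\}$, a user from $\mu_b$ has three parts:

- a string $y$, drawn with probability $|\Psi(y)|/Z$;
- a uniform index in $[\kappa]$, written in binary;
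- a flag, equal to $b$ if $\Psi(y)>0$ and to $1-b$ otherwise.

Each of $N_0$ parties holds one bit of $y$. The last party holds the index and the flag. Unused attributes are zero. The input consists of $n_0$ independent users from $\mu_b$ and $n-n_0$ users at the origin.

**A good clustering reveals $b$.** Place centers at the origin and at the $\kappa k_0$ support points with $|y|\le2$. A user of weight $j>2$ then costs at most $j+1$. By Lemma 3 and Markov's inequality, with probability at least $0.95$,
$$\beta\,\mathrm{OPT}+\lambda\le\frac{300\beta n_0}{aZ}+\frac{n_0}{200}\le\frac{0.055\,n_0}{Z}.\tag{1}$$

Let $A_b$ be the set of support points of $\mu_b$ with $|y|=2$. The sets $A_0$ and $A_1$ are disjoint, and each has $\kappa\binom{N_0}2\in[3k/4,k]$ points. The distribution $\mu_b$ spreads mass at least $1/Z$ evenly over $A_b$.

Say that a center *serves* a point if their distance is below $1/2$. A center serves at most one Boolean point. Let $E_b$ be the event that the output serves more than $k/2$ points of $A_b$. Then $E_0$ and $E_1$ are disjoint.

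On $A_b$, the expected $\ell_1$ distance between $\mu_b$ and the empirical frequencies of the $n_0$ sampled users is at most $\sqrt{k/n_0}$. With probability at least $0.95$, this distance is at most $1/96\le1/(12Z)$. If in addition $E_b$ fails, at least a third of $A_b$ is unserved, and the output costs at least
$$\frac{n_0}4\Big(\frac1{3Z}-\frac1{12Z}\Big)=\frac{0.0625\,n_0}Z.$$
This exceeds (1). Hence $E_b$ has probability at least $2/3-0.1$ under population $b$. The two output distributions are therefore at total variation distance more than $1/8$.

**Privacy hides $b$.** Switch the sampled users from $\mu_0$ to $\mu_1$ one at a time, and condition on all the other users. Each party holding a bit of $y$ now has one of two neighboring tables. Replace these parties, one by one, by their simulators from Fact 2.1.

The output becomes a randomized function, not depending on $b$, of the index, the flag and the randomized responses to $y$. For each index and flag, $\mu_0-\mu_1=\pm\Psi/(\kappa Z)$. One switch therefore moves the output distribution by at most $\|\mathcal R\Psi\|_1/Z$ in total variation. All the switches together move it by at most $2(N_0+2)2^{-t/2}<1/8$, a contradiction. ∎

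## 5 A Matching One-Round Protocol

### 5.1 Clustering from Narrow Intersections

In this subsection, $\Omega=\Omega_1\times\dots\times\Omega_d\subset\mathbb R^d$ has diameter at most $1$, with $d\ge2$ and $|\Omega_i|\le k$. Fix $0<\eta\le1/2$ and let $L=\ln(kd/\eta)$.

A *box of width $w$* is a subset of $\Omega$ defined by restricting at most $w$ coordinates to intervals. A *query* asks whether an unknown point $x\in\Omega$ lies in a given box. A coordinate of $x$ can be read with $O(\log k)$ queries of width one. Queries appear only in the analysis.

The first lemma finds a reference point $z$ and a short list for each coordinate. Any candidate near $x$ appears in the lists of the coordinates that account for the difference between $x$ and $z$, up to a small remainder.

**Lemma 5.** Let $T\subseteq\Omega$ with $1\le|T|\le2k$, and let $h\ge0$ be an integer. There is a randomized algorithm that makes $L^{O(1)}$ queries of width $O(L\lceil|T|/(h+1)\rceil)$. It outputs $z\in\Omega$ and lists $T_1,\dots,T_d\subseteq T$, each of size $O(hL)$. For each $x$, with probability at least $1-\eta$, every $c\in T$ satisfies
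$$\sum_{i:\,c\notin T_i}(x_i-z_i)^2=O(\|x-c\|^2+\eta).$$

For $h=0$ the lists are empty, so $\|x-z\|^2=O(D(x,T)+\eta)$. We apply the lemma first with $h=\lceil\sqrt k\rceil$, and then to a single list with $h=0$. Both calls have width $\sqrt k\,L^{O(1)}$. The next lemma lets us combine the answers from different lists.

**Lemma 6.** For nonempty $C,C'\subseteq\Omega$, there is $f:\mathbb R^d\to\mathbb R$ with 12-Lipschitz gradient such that
$$\tfrac14D(x,C)-\tfrac52D(x,C')\le f(x)\le D(x,C).\tag{2}$$
Write $\varphi_z(x)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. For all $z,y$ there is a function $\Gamma_{z,y}(x)=b+\sum_iE_i(x_i)$, with $|b|+\sum_i\sup|E_i|=O(1)$, such that
$$\big|\varphi_z(x)-\|x-z\|^2\,\Gamma_{z,y}(x)\big|=O\big(\min\{\|x-z\|^2,\|x-y\|^2\}\big).\tag{3}$$

**Theorem 7.** There are $w\le\sqrt k\,L^{O(1)}$ and $\gamma\ge\exp(-L^{O(1)})$, depending only on $k,d,\eta$, with the following property. Suppose distributions $\mu,\nu$ on $\Omega$ agree to within $2\gamma$ on every box of width $w$. Then all nonempty $C,C'\subseteq\Omega$ of size at most $k$ satisfy
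$$\mathrm{cost}_\mu(C)=O\big(\mathrm{cost}_\nu(C)+\mathrm{cost}_\mu(C')+\eta\big).$$

### 5.2 Estimating One Intersection

**Lemma 8.** Let $w\ge2$, $v\ge0$ and $0<\gamma\le1/2$. There is a function $F$ with the following property. Suppose $y\in\{0,1\}^w$, and let $\hat y_i$ be independent unbiased estimates of $y_i$ with variance at most $v$. Then $|\mathbb EF(\hat y)-\mathbf 1[y=0]|\le\gamma/2$ and $\mathbb EF(\hat y)^2\le V$, where
$$\ln V=O\Big(\ln^2(1/\gamma)\cdot\min\{1+(wv)^{1/3},\ \sqrt w\ln(2+v)\}\Big).$$

### 5.3 Membership Encoding and Weight Estimate

Let $d_0=O(\log k)$ be large enough that any $k$ points embed in $\mathbb R^{d_0}$ with squared distances distorted by a factor of at most $2$ [22]. Put $d=Sd_0$, $M=8md_0$ and $\eta=c_2\alpha/M$, for a small absolute constant $c_2$. Take $w$ and $\gamma\le1/2$ from Theorem 7. We may assume $2\le w\le d$.

**Algorithm 1.**

**Phase 1.** Each party chooses $k$ local centers by the exponential mechanism, with budget $\epsilon/2$ and its local $k$-means cost as the loss. The centers come from a lattice of spacing $\eta/(8m)$ in its cube. Let $G$ be the product of the sets of local centers, and let $g(x)$ be the point of $G$ nearest to $x$. Each party can compute its own block of $g(x)$.

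**Phase 2.** Each party embeds its centers in $\mathbb R^{d_0}$ by a fixed public rule. After scaling, these maps combine into $e:G\to\mathbb R^d$ with
$$\|g-g'\|^2/M\le\|e(g)-e(g')\|^2\le2\|g-g'\|^2/M.$$
Each coordinate of $e$ takes at most $k$ values, which we identify with their ranks. For every user and each of its $d_0$ coordinates, the party forms one membership bit per dyadic interval of ranks. A user's encoding at one party has $s=d_0(\lceil\log_2k\rceil+1)$ ones. The party applies $\mathsf{RR}_{\epsilon/(4s),0}$ to every bit and sends the results with its centers.

**Phase 3.** For each box of width $w$, let $y_i$ indicate that a user violates its $i$-th interval constraint. The server obtains $\hat y_i$ from the debiased dyadic bits. It computes $F(\hat y)$ from Lemma 8, clips it to $[-4V/\gamma,4V/\gamma]$, and averages over the users.

**Phase 4.** The server considers all distributions $\nu$ on $e(G)$ that match every estimate to within $\gamma$, and all $C\subseteq e(G)$ with $1\le|C|\le k$. It minimizes $\mathrm{cost}_\nu(C)$ over both and outputs $e^{-1}(C)$. If no $\nu$ qualifies, it outputs arbitrary centers.

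### 5.4 Privacy, Utility and Communication Cost

We now prove Theorem 2.

**Privacy.** Given the centers, replacing a row changes at most $2s$ bits of a party's encoding. Phase 2 therefore spends $\epsilon/2$, and each party is $\epsilon$-DP.

**Error of the weights.** Let $\Omega$ be the product of the coordinate value sets of $e(G)$. Its squared diameter is at most $\sum_\ell d_0\cdot8m_\ell/M=1$. Also $L=O(\Lambda)$ and $w\le N\Lambda^{O(1)}$. Let $\mu$ be the empirical distribution of the points $e(g(x))$.

An interval of ranks is a disjoint union of $O(\log k)$ dyadic intervals. The estimates $\hat y_i$ are thus independent and unbiased, with variance $v=O(\log^5k/\epsilon^2)$. Since $\Phi\ge1$, Lemma 8 gives $\ln V\le\Phi\Lambda^{O(1)}$.

Clipping adds bias at most $\gamma/4$. There are at most $(k+1)^{2d}$ boxes. By Hoeffding's inequality, all estimates are within $\gamma$ of their values under $\mu$, with probability at least $0.9$, once $n$ exceeds a constant times $V^2\gamma^{-4}d\ln k$. This holds for large $C_1$.

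**Final utility.** The local optima sum to at most $\mathrm{OPT}$. Rounding their centers to the lattice adds at most $\eta n/2$. With probability at least $0.9$, the exponential mechanisms together add at most $e^{O(\Lambda)}\le\eta n/2$. Thus
$$\sum_x\|x-g(x)\|^2\le\mathrm{OPT}+\eta n.\tag{4}$$

Let $C^*$ be optimal for the input, and put $C'=e(g(C^*))$. For any point $c$,
$$\|g(x)-g(c)\|\le2\|g(x)-c\|\le2\|g(x)-x\|+2\|x-c\|.$$
Hence $nM\,\mathrm{cost}_\mu(C')=O(\mathrm{OPT}+\eta n)$.

The pair $(\mu,C')$ is feasible in Phase 4, so the chosen pair satisfies $\mathrm{cost}_\nu(C)\le\mathrm{cost}_\mu(C')$. Theorem 7 gives $\mathrm{cost}_\mu(C)=O(\mathrm{cost}_\mu(C')+\eta)$. By (4), the output costs at most
$$2\sum_x\|x-g(x)\|^2+2nM\,\mathrm{cost}_\mu(C)=O(\mathrm{OPT}+M\eta n).$$
For small $c_2$, this is at most $\beta_0\mathrm{OPT}+\alpha n$. ∎

**Communication and computation.** Each party sends its centers and $O(nk\log k)$ further bits. As written, Phases 1, 3 and 4 use exhaustive enumeration.

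## 6 Related Work

**Private and vertical clustering.** The product grid is due to Ding et al. [2], and the private four-phase framework to [1]. Keyed sketches were later used for vertical data synthesis [17]. Hehir et al. [18] discuss the difficulties caused by secret and reused hash functions. We do not use the privacy or utility theorems of [1]. Polynomially many users suffice for constant-factor $k$-means in the central model [3] and in the one-round local model [4], where a user's whole record is randomized at once. Theorem 1 separates our setting from both.

**Lower bounds for distributed privacy.** McGregor et al. [14] prove lower bounds for two-party inner products. Kairouz et al. [6] show that randomized response is optimal when each party has one bit, and our use of Fact 2.1 follows that principle. Amorino and Gloter [15] obtain rates involving the product of the budgets, for joint moments and densities under componentwise local privacy. Auddy et al. [16] study vertical regression. These works do not treat clustering, where the multiplicative slack can absorb large estimation errors.

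**Population recovery.** The closest technical antecedents are De, O'Donnell and Servedio [11] and Polyanskiy, Suresh and Wu [12]. They found the cube-root exponent for estimating point masses of an unrestricted distribution under bit-flip noise. Lemma 4 uses their unit-circle method, and the first bound in Lemma 8 is an elementary analogue of their upper bound. For distributions with exactly $k$ support points and constant noise, polynomially many samples suffice [13]. Theorem 1 shows that competing with a nonzero $k$-means optimum is much harder. Our new steps are the hard clustering instances and the matching reduction in Theorem 7.

**Other tools.** The elimination in Lemma 5 is inspired by oracle identification [19]. The smoothing in Lemma 6 is of Moreau and Lasry–Lions type [20]. Chebyshev approximations were used for private release of conjunctions in [21].

## 7 Conclusion

For individually private parties with $\epsilon\le1$, the logarithm of the number of users needed for constant-factor vertical $k$-means is $\tilde\Theta(\Phi)$ in the range described in Section 3.2. One round attains this bound, and interaction improves the exponent by at most polylogarithmic factors. Handling many parties and many clusters with polynomially many users therefore requires a different security model or assumptions on the data. The logarithmic factors, an efficient server, and a matching protocol for growing $\epsilon$ remain open.

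## A Additional Proofs

### A.1 Lower bound proofs

**Proof of Lemma 3.** Up to a scalar, $\psi$ is the divided difference on $2t+3$ nodes. It therefore annihilates polynomials of degree at most $2t+1$. The average of a function of $2t$ bits over the strings of weight $j$ is a polynomial in $j$ of degree at most $2t$. This proves orthogonality.

For $j\le2$,
$$\psi(j)=(-1)^j\binom2j\prod_i\Big(1-\frac j{ai^2}\Big)^{-1}.$$
The product lies in $[1,2]$, because $\sum_i2/(ai^2)<1/2$. These three nodes thus have total absolute mass at most $7$.

For $j=ai^2$, we use $\prod_{i'\ne i}|i'^2-i^2|=(2t-i)!\,(2t+i)!/(2i^2)$ to get
$$|\psi(j)|=\frac4{(j-1)(j-2)}\cdot\frac{((2t)!)^2}{(2t-i)!\,(2t+i)!}\le\frac4{(j-1)(j-2)}.$$
Since $j\ge8$, this gives $(j+1)|\psi(j)|\le7/j$. The sum over $i$ is at most $15/a$, and these nodes have total absolute mass below $1$. ∎

**Proof of Lemma 4.** More than $t$ bits are exposed with probability at most $1/(t+1)!\le2^{-t}$. These outcomes contribute at most $2^{-t}Z$.

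Otherwise, fix the exposed positions and their values. Let $\Psi'$ be the restriction of $\Psi$ to the remaining $N'\ge N_0/2$ bits. It is symmetric, vanishes above weight $W=4at^2$, and is orthogonal to functions of $t$ bits. Hence $Q(u)=\sum_y\Psi'(y)u^{|y|}$ has a zero of order at least $t$ at $u=1$. Taylor's formula along the segment from $1$ to $u$ gives
$$|Q(u)|\le\|\Psi'\|_1\min\{1,(eW|1-u|/t)^t\}\qquad(|u|\le1).\tag{5}$$

After the bit flips, the measure is still symmetric. Its $\ell_1$ norm is therefore the sum of the absolute coefficients of its weight generating function,
$$H(\zeta)=(1-p+p\zeta)^{N'}Q(u),\qquad u=\frac{p+(1-p)\zeta}{1-p+p\zeta}.$$
This sum is at most $(N_0+1)\max_{|\zeta|=1}|H(\zeta)|$.

On the unit circle we have $|u|=1$, and
$$|1-p+p\zeta|^2=1-p(1-p)|1-\zeta|^2,\qquad1-u=\frac{(1-2p)(1-\zeta)}{1-p+p\zeta}.$$
Together these give $|1-p+p\zeta|^2=(1+\sigma^2|1-u|^2)^{-1}$.

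If $|1-u|\le t/(6W)=1/(24at)$, then (5) yields $|H|\le2^{-t}\|\Psi'\|_1$. Otherwise $|H|\le(1+\sigma^2/(576a^2t^2))^{-N_0/4}\|\Psi'\|_1$. The norms $\|\Psi'\|_1$ sum to $Z$ over the exposed values. Averaging over the exposed positions completes the proof. ∎

### A.2 Utility proofs

**Proof of Lemma 5.** If $|T|\le2h$, return $T_i=T$ for all $i$ and any $z$. Otherwise put
$$J=\lceil\log_2(1/\eta)\rceil,\quad\rho_j=2^{-j},\quad H=\lceil|T|/(h+1)\rceil,\quad K_0=T.$$
We construct nested candidate sets $K_j$. If a bound required below fails, the algorithm stops with empty lists and any $z$.

*The invariant.* Suppose $|K_j|>2h$. Let $I_{ji}$ be a shortest closed interval containing $c_i$ for all but at most $h$ members $c$ of $K_j$. Let $r_{ji}$ be half its length, and put
$$D_j(x,c)=\sum_i\min\{(x_i-c_i)^2,r_{ji}^2\}.$$
We maintain $D_j(x,c)\le\rho_j$ for all $c\in K_j$. This holds for $j=0$ by the diameter bound.

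By minimality of $I_{ji}$, at least $h+1$ members of $K_j$ satisfy $|x_i-c_i|\ge r_{ji}$. Summing the invariant over $K_j$ gives $\sum_ir_{ji}^2\le H\rho_j$.

*One step.* Let $B$ be an integer of order $L$, with a large implied constant. Draw $BH$ independent tests. A test is a pair $(i,\theta)$ with $0<\theta<r_{ji}^2$, drawn with density $1/(H\rho_j)$. With the remaining probability it is void. For any $c$ and $\tau>0$, the expected number of tests with $|x_i-c_i|>\tau\sqrt\theta$ is
$$\frac B{\rho_j}\sum_i\min\{(x_i-c_i)^2/\tau^2,r_{ji}^2\}.\tag{6}$$

Fix $c^\circ\in K_j$. Call a test *marked* if $|x_i-c_i^\circ|>\sqrt\theta/2$. By (6) and a Chernoff bound, at most $8B$ tests are marked, except with probability $e^{-\Omega(B)}$. The condition that a given set of tests contains no marked test defines a box of width $BH$. Binary search therefore finds all marked tests, and reads their coordinates, with $L^{O(1)}$ queries.

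For each nonvoid test, let $\tilde x=x_i$ if it is marked and $\tilde x=c_i^\circ$ otherwise. Then $|\tilde x-x_i|\le\sqrt\theta/2$. The *score* of $c$ is the number of tests with $|\tilde x-c_i|>\sqrt\theta$. It is binomial, and its mean lies between the values of (6) at $\tau=3/2$ and $\tau=1/2$. So the mean exceeds $2B/9$ if $D_j(x,c)>\rho_j/2$, and is at most $B/18$ if $D_j(x,c)\le\rho_j/72$.

Let $K_{j+1}$ consist of the members of $K_j$ with score at most $B/9$. By Chernoff and union bounds, with probability at least $1-\eta$, every step has at most $8B$ marked tests and satisfies
$$\{c\in K_j:D_j(x,c)\le\rho_j/72\}\subseteq K_{j+1}\subseteq\{c:D_j(x,c)\le\rho_j/2\}.\tag{7}$$
The radii cannot grow as candidates are removed, so the invariant persists.

*The output.* Stop at the first $j^*$ with $j^*=J$ or $|K_{j^*+1}|\le2h$, and set $K_{J+1}=\emptyset$. Let $z_i\in\Omega_i$ be a median of the $i$-th coordinates of $K_{j^*}$. Put
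$$T_i=K_{j^*+1}\cup\bigcup_{j\le j^*}\{c\in K_j:c_i\notin I_{ji}\}.$$
Then $|T_i|\le(J+3)h$.

For $c\in K_{j^*+1}$, the sum in the lemma is empty. For any other $c\in T$, let $j\le j^*$ be the last index with $c\in K_j$. Either $j=J$, or $c$ was removed at step $j$. By (7), $\rho_j\le72\|x-c\|^2+\eta$ in both cases.

Suppose $c\notin T_i$, so that $c_i\in I_{ji}$. More than half of $K_{j^*}$ also has its $i$-th coordinate in $I_{ji}$. Hence $z_i\in I_{ji}$ and $|c_i-z_i|\le2r_{ji}$. Since $z_i$ is a median, at least half of the $c'\in K_{j^*}$ satisfy $|c_i-c'_i|\ge|c_i-z_i|$. Therefore
$$\sum_{i:\,c\notin T_i}(c_i-z_i)^2\le\frac8{|K_{j^*}|}\sum_{c'\in K_{j^*}}D_j(c,c')\le32\rho_j.$$
The last step uses the invariant and the triangle inequality for $\sqrt{D_j}$. The sum in the lemma is thus at most $2\|x-c\|^2+64\rho_j$. ∎

**Proof of Lemma 6.** Define
$$f_0(y)=\max_{c'\in C'}\big[\tfrac12D(c',C)-\|y-c'\|^2\big],\qquad f(x)=\min_y\big[f_0(y)+2\|x-y\|^2\big].$$
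Since $D(c',C)\le2\|x-c'\|^2+2D(x,C)$, we have $f(x)\le f_0(x)\le D(x,C)$. If $c'$ is the point of $C'$ nearest to $x$, the squared triangle inequality also gives
$$f(x)\ge\tfrac12D(c',C)-2\|x-c'\|^2\ge\tfrac14D(x,C)-\tfrac52D(x,C').$$

The function $f_0(y)+\|y\|^2$ is a maximum of affine functions, so it is convex. Its Moreau envelope $U(u)=\min_y[f_0(y)+\|y\|^2+\|y-u\|^2]$ therefore has a 2-Lipschitz gradient. Since $f(x)=U(2x)-2\|x\|^2$, the gradient of $f$ is 12-Lipschitz. In particular, $|\varphi_z(x)|\le6\|x-z\|^2$ and $\|\nabla\varphi_z(x)\|\le12\|x-z\|$.

If $y=z$, take $\Gamma_{z,y}=0$. Otherwise set
$$v=\|y-z\|^2,\qquad b=\frac{\varphi_z(y)}v,\qquad a=\frac{\nabla\varphi_z(y)-2b(y-z)}v,\qquad\xi=x-y.$$
Then $|b|\le6$ and $\|a\|\le24/\sqrt v$. Let $E_i=a_i\xi_i\,\mathbf 1[|\xi_i|\le v|a_i|]$ and $E=\sum_iE_i$. We have
$$\sum_i\sup|E_i|\le v\|a\|^2=O(1),\qquad|E|\le\|a\|\|\xi\|,\qquad v|E-\langle a,\xi\rangle|\le\|\xi\|^2.$$
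The first inequality gives the bound $O(\|x-z\|^2)$ in (3). For the other bound, expand $\|x-z\|^2=v+2\langle y-z,\xi\rangle+\|\xi\|^2$ and use all three inequalities:
$$\begin{aligned}(b+E)\|x-z\|^2&=bv+\langle2b(y-z)+va,\xi\rangle+O(\|\xi\|^2)\\&=\varphi_z(y)+\langle\nabla\varphi_z(y),\xi\rangle+O(\|\xi\|^2)\\&=\varphi_z(x)+O(\|\xi\|^2).\end{aligned}$$
This proves (3). ∎

**Proof of Theorem 7.** Let $T=C\cup C'$, and take $f$ from Lemma 6. Consider the following randomized algorithm on $x\in\Omega$.

1. Apply Lemma 5 to $T$ with $h=\lceil\sqrt k\rceil$, obtaining $z$ and the lists.
2. Draw independent uniform $i,i'\in[d]$.
3. Apply Lemma 5 to $T_i$ with $h=0$, and call the resulting point $y^i$. If $T_i$ is empty, put $y^i=z$.
4. Read $x_i$ and $x_{i'}$. With $b$ and $E_{i'}$ taken from $\Gamma_{z,y^i}$, output
$$f(z)+d\,\partial_if(z)(x_i-z_i)+d\,(x_i-z_i)^2\big(b+d\,E_{i'}(x_{i'})\big).$$

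Let $q(x)$ be the expected output.

*The function $q$ approximates $f$.* Write $u_i=(x_i-z_i)^2$ and $u=\sum_iu_i$, and condition on step 1. If $u=0$, the output is $f(x)$. Otherwise its conditional mean differs from $f(x)$ by
$$\sum_i\frac{u_i}u\,\mathbb E\big[u\,\Gamma_{z,y^i}(x)-\varphi_z(x)\big].$$
Let $c$ be the point of $T$ nearest to $x$.

- If $c\in T_i$, then $\mathbb E\|x-y^i\|^2=O(D(x,T)+\eta)$, by Lemma 5 and the diameter bound. By (3), these terms total $O(D(x,T)+\eta)$.
- By (3), the other terms total $O(\sum_{i:c\notin T_i}u_i)$. Lemma 5 bounds the expectation of this over step 1 by $O(D(x,T)+\eta)$.

Hence
$$|q(x)-f(x)|=O(D(x,T)+\eta).\tag{8}$$

*The mean of $q$ is controlled by narrow boxes.* By (2), $|f|=O(1)$ within distance $1$ of $\Omega$. Since $\nabla f$ is Lipschitz, $\|\nabla f\|=O(1)$ on $\Omega$. Every output is therefore $O(d^2)$ in absolute value.

For fixed coins, the algorithm is a decision tree of depth $Q=L^{O(1)}$, whose queries have width $w_0=O(\sqrt kL^2)$. A leaf's indicator is a product of at most $Q$ factors, each a box indicator or one minus a box indicator. Intersections of boxes are boxes. The output is thus a combination of at most $4^Q$ indicators of boxes of width $w=Qw_0$, with coefficients $O(d^2)$. Taking $\gamma=\eta/(d^24^Q)$ and averaging over the coins gives $|\mathbb E_\mu q-\mathbb E_\nu q|=O(\eta)$.

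Combining this with (2) and (8),
$$\tfrac14\mathrm{cost}_\mu(C)-\tfrac52\mathrm{cost}_\mu(C')\le\mathbb E_\mu f\le\mathbb E_\nu f+O\big(\mathrm{cost}_\mu(T)+\mathrm{cost}_\nu(T)+\eta\big).$$
Both $\mathbb E_\nu f$ and $\mathrm{cost}_\nu(T)$ are at most $\mathrm{cost}_\nu(C)$, and $\mathrm{cost}_\mu(T)\le\mathrm{cost}_\mu(C')$. The theorem follows. ∎

**Proof of Lemma 8.** We give two estimators and use the one with the smaller bound.

For the first, take $P(x)=\sum_{j\le t}p_jx^j$ from Fact 2.2 with $R=2+(wv)^{2/3}$. Put $\theta_j=1-(1-1/R)^j\le t/R$ and
$$F(\hat y)=\sum_jp_j\prod_i(1-\theta_j\hat y_i).$$
By independence, $\mathbb EF=P((1-1/R)^{|y|})$, which is within $\gamma/2$ of $\mathbf 1[y=0]$. Each factor has second moment at most $1+v\theta_j^2$. Hence
$$(\mathbb EF^2)^{1/2}\le15^t\exp\big(wvt^2/(2R^2)\big).$$
Substituting $t=O(\sqrt R\ln(1/\gamma))$ gives the first bound.

For the second, take $R=w$. Then $P(1-|y|/w)$ is within $\gamma/2$ of $\mathbf 1[y=0]$. Expand it as a multilinear polynomial using $y_i^2=y_i$. It has degree at most $t$, and its coefficients have absolute sum at most $30^t$. Replacing $y$ by $\hat y$ preserves its mean and gives $(\mathbb EF^2)^{1/2}\le30^t(1+v)^{t/2}$. This is the second bound. ∎
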